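# The Error Floor of Objective Estimation in Predictive Optimization with Independent Blocks of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy obtained by maximizing an estimated objective looks better than it is. Ito, Yabe and Fujimaki (2018) correct this optimism by parameter perturbation, which they justify through a normal approximation. This paper determines how accurate any correction can be when the data distribution is unknown. We consider affine objectives over arbitrary finite or compact feasible sets. The parameter consists of $m$ blocks of dimension $r\ge2$, each with a coefficient vector of norm at most one, and it is estimated by the mean of $N\ge4$ samples. The data are independent across blocks and have $p$-th central moment at most one, where $2\le p\le\infty$. For $m\ge N^{13}$, the minimax mean absolute error in estimating the true value of the computed strategy is, up to absolute constants,

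$$\frac{m}{\sqrt N}\,\min\Big\{1,\frac rN\Big\}^{1/2-1/p}.$$

The lower bound holds for every $m\ge20000$ and extends to confidence intervals. The upper bound is attained with one additional optimization. For bounded data and fixed $r\ge2$, the error per block can thus be reduced from order $N^{-1/2}$ to order $N^{-1}$, and no further, however many blocks there are.

## 1. Introduction

In predictive optimization, an unknown parameter $\theta^*$ is replaced by an estimate $\hat\theta$, and a strategy $\hat z$ is chosen to maximize $f(z,\hat\theta)$. Before acting, the user would like to know the true value $f(\hat z,\theta^*)$. The *simple evaluation* $f(\hat z,\hat\theta)$ is too high on average, an effect known as the optimizer's curse (Smith & Winkler, 2006).

Ito et al. (2018) showed that, for affine objectives, this bias is the derivative of the expected optimal value with respect to the scale of the estimation error. Their parameter perturbation method estimates the derivative by solving the problem again with an enlarged error. They generate the enlarged error by appealing to asymptotic normality. They leave open how far the random error of a corrected value can be reduced, and how to attach a confidence region to it.

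Later work has followed two lines. Iyengar et al. (2023) remove the leading term of the bias in smooth problems as the sample size grows. Gupta & Rusmevichientong (2021) and Gupta et al. (2024) study the *small-data, large-scale* regime, in which the amount of data per parameter is fixed and the number of parameters grows. For Gaussian errors and weakly coupled feasible sets, their estimators have an error per parameter that tends to zero. For general feasible sets, Gupta et al. (2024) control the variance under a stability condition on the solution. For non-Gaussian errors, they bound the additional bias by a Wasserstein distance. These results do not say whether a better method could make the error vanish without normality, or what can be achieved without conditions on the coupling.

We answer both questions for sample means of data that are independent across $m$ blocks of dimension $r$, with bounded coefficients and bounded $p$-th moments (Assumption 1). The answer is expressed by the rate

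$$\psi=\psi(N,r,p):=\frac1{\sqrt N}\,\min\Big\{1,\frac rN\Big\}^{1/2-1/p}.\tag{1}$$

First, we prove that there is an *error floor*. For $r\ge2$, $N\ge4$ and $m\ge20000$, there is a finite problem with a unique optimal solution on which every estimator has an error of order at least $m\psi$ with constant probability. The simple evaluation always has mean error at most $m/\sqrt N$. So if $r\ge N$, or if only variances are bounded, no correction improves its worst case by more than a constant factor. For $r=2$, a floor of order $m/N$ is present even when each observation is a coin toss accompanied by an arbitrarily small second coordinate.

Second, we give an algorithm with mean error $O(m\psi)$ for every $r\ge1$ and $m\ge N^{13}$. It holds out one sample in $N^5$ randomly chosen blocks and solves the problem once more. It needs no covariance estimate, no knowledge of $p$, and no weak coupling. For bounded data and fixed $r$, its error is $O(m/N)$. Cross-validation and parameter perturbation with a fixed step can both have error of order $m/\sqrt N$.

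For $r=1$, we prove the lower bound only for solvers with a positive, arbitrarily small, optimality tolerance.

Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 presents and analyzes the algorithm. Section 5 examines the two algorithms of Ito et al. (2018) in the same regime.

## 2. Predictive Optimization

We write $u=(u_1,\dots,u_m)\in(\mathbb R^r)^m$ and call $u_j$ the $j$-th block. The Euclidean norm is $|\cdot|$, and $\|u\|:=\sum_j|u_j|$. For a random vector $Y$, $\|Y\|_p$ is the $L^p$ norm of $|Y|$. Throughout, $N\ge4$ and $2\le p\le\infty$. The letters $c$ and $C$, and the constants in $O(\cdot)$, denote positive absolute constants.

**Assumption 1.**

*(i) $f(z,\theta)=\langle\theta,a(z)\rangle+b(z)$, and $|a_j(z)|\le1$ for all $z\in Z$ and $j\le m$.*

*(ii) $Z$ is finite, or $Z$ is a compact subset of a Euclidean space and $a,b$ are continuous.*

*(iii) The observations $x_{nj}\in\mathbb R^r$, for $n\le N$ and $j\le m$, are independent. For each $j$ they have a common unknown distribution with mean $\theta_j^*$, and $\|x_{nj}-\theta_j^*\|_p\le1$.*

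*(iv) $\hat\theta_j=\frac1N\sum_{n=1}^Nx_{nj}$.*

Fix a measurable selection $z(\theta)\in\arg\max_{z\in Z}f(z,\theta)$. Put $\hat z=z(\hat\theta)$ and $\delta=\hat\theta-\theta^*$. An *estimator* $\rho$ is any possibly randomized function of all the observations. It may depend on $Z$, $a$ and $b$, and its computational cost is unrestricted.

**Example 1** (Item selection). Take $r=1$, $Z\subseteq\{0,1\}^m$ and $f(z,\theta)=\langle\theta,z\rangle$. The reward of each item is observed $N$ times. The set $Z$ may express any combinatorial constraints.

**Example 2** (Pricing in many markets). Each of $m$ independent markets has $r$ candidate prices. The vector $x_{nj}$ lists the revenue that the $n$-th surveyed customer of market $j$ would yield at each price, so its entries are dependent. A strategy selects one price per market, and $a_j(z)$ is the corresponding unit vector. The set $Z$ and the cost term $b$ may couple the markets in any way.

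The error of the simple evaluation satisfies

$$\mathbb E\big|f(\hat z,\hat\theta)-f(\hat z,\theta^*)\big|=\mathbb E|\langle a(\hat z),\delta\rangle|\le\mathbb E\|\delta\|\le m/\sqrt N.$$

With $\bar r:=\min\{r,N\}$, we will often use the inequalities $\psi\ge\sqrt{\bar r}/N\ge1/N$.

## 3. Error Floor in Objective Estimation

### 3.1. Existence of the Error Floor

**Theorem 2** (Error Floor). *Let $r\ge2$, $N\ge4$, $2\le p\le\infty$ and $m\ge20000$. There are a problem with finite $Z$ and a finite family of data distributions, all satisfying Assumption 1, such that the maximizer $\hat z$ is almost surely unique and the following statements hold.*

*(a) For every estimator $\rho$, some distribution in the family gives*

$$\Pr\big(|\rho-f(\hat z,\theta^*)|\ge c\,m\psi\big)\ge0.12.$$

*(b) Suppose that a data-dependent interval contains $f(\hat z,\theta^*)$ with probability at least $0.95$ under every distribution in the family. Then, under one of them, its length is at least $c\,m\psi$ with probability at least $0.14$.*

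We arrange that, with constant probability, the data leave exactly two candidates for $\theta^*$. The candidates are equally likely and differ in many coordinates. We then build a problem whose optimal solution has very different values under the two.

*Proof.* Let $q=\min\{r-1,\lfloor N/4\rfloor\}$, so that $q\ge\bar r/8$. Let $\lambda$ be a perfect square with $1\le\lambda\le N/(4q)$. The choice $\lambda=1$ proves the theorem, and another choice is used in Section 3.2. For $s\in\{0,1\}^q$, define

$$\pi_i(s)=\frac{\lambda+s_i\sqrt\lambda}{N}\quad(1\le i\le q),\qquad\pi_0(s)=1-\sum_{i=1}^q\pi_i(s)\ge\frac12.$$

**Step 1: a random distribution for one block.** Let $K=100mN^2$. Let $\Omega$ be a disjoint union of sets $\Omega_0,\dots,\Omega_q$, each of size $K$. We call the elements of $\Omega_i$ *positions of type $i$*.

Draw $s$ uniformly from $\{0,1\}^q$. Then draw $B\subseteq\Omega$ uniformly subject to $|B\cap\Omega_i|=K\pi_i(s)$ for all $i$. These sizes are integers, each is at least $N$, and they sum to $K$. Hence $\alpha_I:=\Pr(I\subseteq B)$ is a positive rational number for every $N$-element set $I\subseteq\Omega$.

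Choose $L$ such that every $n_I:=L/\alpha_I$ is an integer of size at least 2. For each $N$-element set $I$, draw a *key* $c_I$ uniformly from $\{1,\dots,n_I\}$, independently of everything else. We call $t=(s,B,(c_I)_I)$ a *state*.

A state generates an observation by drawing $v$ uniformly from $B$ and emitting the *label*

$$\big(v,\ (c_I)_{I\not\ni v}\big).$$

A sequence of $N$ labels is *consistent* with $t$ if $t$ can generate each of them. Its probability under $t$ is $K^{-N}$ if it is consistent, and zero otherwise. We say that a *collision* occurs if two of the $N$ positions coincide. This has probability at most $N^2/(2K)=1/(200m)$.

Consider a sequence that is consistent with some state and has no collision, and let $I$ be its set of positions. Every $N$-element set $I'\ne I$ misses some element of $I$. The sequence therefore displays every key except $c_I$. A fresh random state is consistent with it with probability

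$$\alpha_I\prod_{I'\ne I}\frac1{n_{I'}}=\frac{L}{\prod_{I'}n_{I'}}=:\gamma\le\frac12.\tag{2}$$

This probability is the same for all such sequences.

We now turn labels into vectors. Number all possible labels $1,2,\dots$, and put

$$\kappa=\frac14\Big(\frac N{2q\lambda}\Big)^{1/p}.$$

Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, and let $e_0=0$. If label number $\ell$ has a position of type $i$, we represent it by

$$x=\kappa e_i+\tfrac14(N+1)^{-\ell}e_r.\tag{3}$$

Under every state, $\|x\|_p\le\frac14+\frac14$, and so $\|x-\mathbb Ex\|_p\le1$. For $1\le i\le q$, the $i$-th coordinate of $\mathbb Ex$ is $\kappa\pi_i(s)$. The $i$-th coordinate of the sample mean is $\kappa\nu_i/N$, where $\nu_i$ counts the observations of type $i$. The last coordinate of the sample mean determines the multiset of labels, by expansion in base $N+1$.

**Step 2: one block leaves many coordinates undetermined.** Generate $N$ labels from a random state $t$. Given the labels, draw $t'$ independently from the posterior distribution of the state, and let $s'$ be its first component. Let $\mathcal W$ be the set of integers within $10\sqrt\lambda$ of $\lambda$, so that $|\mathcal W|\le21\sqrt\lambda$. Call a coordinate $i\le q$ *disputed* if $s_i\ne s_i'$ and $\nu_i\in\mathcal W$. We claim that

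$$\Pr(i\text{ is disputed})\ge0.02.\tag{4}$$

Fix all entries of $s$ except $s_i$. The $\chi^2$-divergence of the type distribution with $s_i=1$ from that with $s_i=0$ is at most

$$\frac1N+\frac{2\lambda}{N^2}\le\frac3{2N}.$$

Given $s$, the $N$ types are independent. By Pinsker's inequality, the two laws of the type sequence are within total variation distance $\sqrt{3/4}<0.87$.

Given the types and the absence of a collision, the positions are uniform among distinct positions of those types, whatever $s$ is. The keys are independent of $s$ and of the positions. The two laws of the label sequence are therefore within distance $0.87+2/(200m)<0.9$. Since $s_i'$ is a randomized function of the labels, $\Pr(s_i'\ne s_i)\ge(1-0.9)/2=0.05$.

Finally, $\mathbb E(\nu_i-\lambda)^2\le3\lambda$, so $\Pr(\nu_i\notin\mathcal W)\le0.03$. This proves (4).

**Step 3: a family that leaves two candidates.** A *codeword* is an $m$-tuple of states, one for each block. By (3), it defines a data distribution satisfying Assumption 1(iii). Put $\Gamma=\gamma^m$ and $M=1+\lceil1/\Gamma\rceil$. Draw $M$ codewords, with all states independent. Choose an index uniformly from $\{1,\dots,M\}$ and generate the data from that codeword.

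Condition on the chosen index, its codeword and the data, and suppose that no block has a collision. By (2), the other codewords are consistent with the data independently, each with probability $\Gamma$. Exactly one of them is consistent with probability

$$(M-1)\Gamma(1-\Gamma)^{M-2}\ge(1-\Gamma)^{1/\Gamma}\ge\frac14.$$

On that event, its law is the prior conditioned on consistency. The likelihood is constant on consistent states, so this law is the product over blocks of the posteriors in Step 2.

In $m$ independent copies of Step 2, (4) and Hoeffding's inequality show that there are fewer than $mq/100$ disputed coordinates with probability at most $\exp(-2m/10^4)<0.02$. Some block has a collision with probability at most $0.005$.

Call the data *ambiguous* if exactly two indices are consistent with them and the two codewords have at least $mq/100$ disputed coordinates. We have shown that

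$$\Pr(\text{the data are ambiguous})\ge\tfrac14(1-0.02-0.005)>0.24.\tag{5}$$

Fix $M$ codewords for which (5) holds, the probability now being over the uniform index and the data. They form our family. Given ambiguous data, each of the two indices has posterior probability $1/2$. Whether the data are ambiguous, and which two indices remain, depends only on the multisets of labels. It is therefore determined by $\hat\theta$.

**Step 4: the optimization problem.** Let $Z$ be the finite set of possible values of $\hat\theta$. Put $\beta=1/(2\sqrt q\,|\mathcal W|)$, and define the strictly convex function

$$\Psi(\theta)=\frac\epsilon2|\theta|^2+\beta\sum_{j=1}^m\sum_{i=1}^q\sum_{\nu\in\mathcal W}\Big|\theta_{ji}-\frac{\kappa\nu}N\Big|.$$

Here $\epsilon>0$ is small enough that $\epsilon|z_j|\le1/2$ for all $z\in Z$ and all $j$. For each $z\in Z$ we will choose a subgradient $a(z)\in\partial\Psi(z)$, and we set

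$$f(z,\theta)=\Psi(z)+\langle a(z),\theta-z\rangle.$$

For any such choice, $|a_j(z)|\le\frac12+\sqrt q\,\beta|\mathcal W|=1$. Strict convexity gives $f(z,\theta)\le\Psi(\theta)$, with equality only if $z=\theta$. Hence the unique maximizer at $\hat\theta$ is $\hat z=\hat\theta$.

If $z$ corresponds to data that are not ambiguous, choose $a(z)$ arbitrarily. Otherwise, let $\theta$ and $\theta'$ be the mean vectors of the two consistent codewords. The set $\partial\Psi(z)$ is a box. In each disputed coordinate, its half-width is $\beta$, and $\theta$ and $\theta'$ differ by $\kappa\sqrt\lambda/N$. The linear function $a\mapsto\langle a,\theta-\theta'\rangle$ therefore maps the box onto an interval of half-length at least $\beta(mq/100)\kappa\sqrt\lambda/N$. So we can choose $a(z)$ such that

$$|f(z,\theta)-f(z,\theta')|\ge\Delta:=\frac{m\kappa\sqrt q}{4200\,N}.\tag{6}$$

For $\lambda=1$, the inequality $q\ge\bar r/8$ gives $\Delta\ge2c\,m\psi$ for a suitable $c$.

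Given ambiguous data, $f(\hat z,\theta^*)$ takes two values at distance at least $\Delta$, each with probability $1/2$. By (5), every estimator has error at least $\Delta/2$ with probability at least $0.12$, on average over the family. This proves (a).

On ambiguous data, an interval shorter than $\Delta$ misses the true value with conditional probability at least $1/2$. Under the hypothesis of (b), the data are thus ambiguous with an interval shorter than $\Delta$ with probability at most $0.1$. Together with (5), this proves (b). □

The same construction applies to independent scalar coordinates if the solver has a tolerance. Call $z$ *$\tau$-optimal* if $f(z,\hat\theta)\ge\max_{z'}f(z',\hat\theta)-\tau$.

**Proposition 3.** *Let $r=1$, $N\ge4$, $2\le p\le\infty$, $m\ge20000$ and $\tau>0$. There are a finite problem and a finite family satisfying Assumption 1, and a rule that maps $\hat\theta$ to a $\tau$-optimal solution $\hat z$, for which (a) and (b) of Theorem 2 hold.*

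*Proof.* Take $q=\lambda=1$. Replace (3) by the scalar $x=\kappa\mathbf 1\{i=1\}+\eta(N+1)^{-\ell}$, where $0<\eta\le\min\{\kappa/(2N),\tau/(2m)\}$. The sample mean still determines the multiset of labels, and Steps 1–3 apply. The two means in a disputed coordinate differ by at least $\kappa/(2N)$.

For a possible value $z$ of $\hat\theta$, let $z^\circ$ be $z$ with the terms containing $\eta$ removed. Take $\epsilon=0$, choose $a(z)\in\partial\Psi(z^\circ)$ as in Step 4, and set $f(z,\theta)=\Psi(z^\circ)+\langle a(z),\theta-z^\circ\rangle$. Then $f(z',z)\le\Psi(z)$ for all $z'$, while

$$\Psi(z)-f(z,z)\le2\|z-z^\circ\|\le\tau.$$

Hence $\hat z:=\hat\theta$ is $\tau$-optimal, and (6) holds with $\Delta/2$ in place of $\Delta$. □

### 3.2. Connection to Channel Coding

Step 3 is the random coding argument of Shannon (1948), run exactly at capacity. For a typical channel, the information in $m$ outputs fluctuates on the scale $\sqrt m$. The variance per output is called the dispersion (Polyanskiy et al., 2010). Such fluctuations tend to leave either one plausible codeword or very many.

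Identity (2) says that our channel has no such fluctuation, apart from collisions, although its output is an i.i.d. sample. The keys that achieve this are distributed as in the replicated secret sharing of Ito, Saito & Nishizeki (1987). Their sizes $n_I$ are tuned to cancel the variation in the information carried by the positions.

The closest earlier idea that we know is due to Elder (2016), who used error-correcting codes to produce hard posteriors in Bayesian adaptive data analysis. There, an analyst chooses queries interactively. Here, the data are independent across blocks, and the only query is the exact maximizer of a fixed problem at the sample mean.

The floor does not depend on rare events. Take $p=\infty$ and $r=2$, and let $\lambda$ be the largest square not exceeding $N/4$. The first coordinate of (3) is then a scaled coin toss whose probability of heads lies in $[1/16,1/2]$. Its standardized sample mean is thus normal up to the usual Berry–Esseen error. The second coordinate can be multiplied by an arbitrarily small positive number without affecting the proof. The separation in (6) is still $m/(16800N)$.

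## 4. An Optimal Correction Algorithm

### 4.1. Sparse Hold-Out Method

Algorithm 1 combines the two methods of Ito et al. (2018). As in cross-validation, it scores a solution on observations that the solution has not seen. As in parameter perturbation, it uses the second solution only to estimate the optimism, which it subtracts from the simple evaluation. The perturbation is kept small by applying it to few blocks.

> **Algorithm 1** Sparse hold-out method
>
> **Input:** the observations and the solution $\hat z$, with $m\ge k:=N^5$.
>
> 1. Draw a uniformly random set $J\subseteq\{1,\dots,m\}$ of size $k$.
> 2. Set $\tilde\theta_j=\frac1{N-1}\sum_{n<N}x_{nj}$ for $j\in J$, and $\tilde\theta_j=\hat\theta_j$ for $j\notin J$.
> 3. Compute $\tilde z=z(\tilde\theta)$.
>
> **Output:** $\displaystyle\rho_{\rm SH}:=f(\hat z,\hat\theta)-\frac mk\sum_{j\in J}\langle a_j(\tilde z),\,\tilde\theta_j-x_{Nj}\rangle$.

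**Theorem 4.** *Suppose that Assumption 1 holds with $r\ge1$, $N\ge4$, $2\le p\le\infty$ and $m\ge N^{13}$. Then*

$$\mathbb E\big|\rho_{\rm SH}-f(\hat z,\theta^*)\big|\le C\,m\psi.$$

*The same bound holds if $\hat z$ is any data-dependent $1$-optimal solution.*

Since $4^{13}>20000$, Theorems 2 and 4 give the minimax rate stated in the abstract. By Markov's inequality, $\rho_{\rm SH}\pm20Cm\psi$ is a 95% confidence interval. For $r\ge2$, its length has the optimal worst-case order by Theorem 2(b).

The proof has two parts. In Section 4.2 we construct a substitute for the enlarged error $(1+h)\delta$ that is available for every distribution. In Section 4.3 we use it to show that all nearly optimal solutions have nearly the same optimism, and that the blocks in $J$ are representative of it.

### 4.2. Enlarging the Error without Normality

The law of $(1+h)\delta$ may be singular with respect to that of $\delta$, as happens for coin tosses. We therefore move the sample mean by resampling observations, and we weight the move so that it points outward on average. This is a weighted variant of the exchangeable pairs of Stein (1986).

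In this subsection, a *draw* is an independent sample from a fixed centered distribution on $\mathbb R^r$ whose $L^p$ norm is at most one.

**Lemma 5** (Weighted Coupling). *Let $n,n'\in\{N-1,N\}$. There are random vectors $Y$ and $Y'$, distributed as the means of $n$ and $n'$ draws, and a random weight $w\ge0$ with $\mathbb Ew^2\le2N\bar r$, such that*

$$\begin{aligned}\mathbb E\big[w\langle g(Y),Y'-Y\rangle\big]&=\mathbb E\langle g(Y),Y\rangle+O(\psi),\\ \mathbb E\big[w\langle g(Y'),Y'-Y\rangle\big]&=\mathbb E\langle g(Y'),Y'\rangle+O(\psi)\end{aligned}\tag{7}$$

*for every measurable $g:\mathbb R^r\to\mathbb R^r$ with $|g|\le1$.*

The function $g$ need not be continuous. We handle it with a symmetrization bound in the spirit of Efron & Stein (1981).

**Lemma 6.** *Let $\xi_0,\dots,\xi_{N-2}$ be i.i.d., and let $\omega$ be independent of them. Let $G$ and $\zeta$ be vector-valued functions of these variables such that:*

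- *$|G|\le1$, and $G$ is symmetric in $\xi_0,\dots,\xi_{N-2}$;*
- *$\zeta$ is symmetric in $\xi_1,\dots,\xi_{N-2}$ and has mean zero given all variables except $\xi_0$;*
- *$\|\zeta\|_2\le\Lambda\sqrt N$, and $\|\zeta-\zeta^\circ\|_2\le\Lambda$ for some $\zeta^\circ$ that does not depend on $\xi_1$.*

*Then $|\mathbb E\langle G,\zeta\rangle|\le2\Lambda$.*

*Proof.* Let $\zeta_i$ be $\zeta$ with $\xi_0$ and $\xi_i$ exchanged, and let $\bar\zeta$ be the average of $\zeta_0,\dots,\zeta_{N-2}$. By symmetry, $\mathbb E\langle G,\zeta\rangle=\mathbb E\langle G,\bar\zeta\rangle$.

Let $\mathbb E_i$ denote integration over $\xi_i$. For $i\ne j$, the identities $\mathbb E_i\zeta_i=\mathbb E_j\zeta_j=0$ give

$$\mathbb E\langle\zeta_i,\zeta_j\rangle=\mathbb E\langle\zeta_i-\mathbb E_j\zeta_i,\ \zeta_j-\mathbb E_i\zeta_j\rangle\le\|\zeta-\mathbb E_1\zeta\|_2^2\le\Lambda^2.$$

Hence $\mathbb E|\bar\zeta|^2\le\Lambda^2N/(N-1)+\Lambda^2\le4\Lambda^2$. □

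*Proof of Lemma 5.* If $r>N/2$, take $w=0$. This suffices because $\mathbb E|Y|$ and $\mathbb E|Y'|$ are at most $(N-1)^{-1/2}=O(\psi)$. Now assume $r\le N/2$. In this proof put $\kappa=(N/r)^{1/p}\ge1$, so that $N\psi=\kappa\sqrt r$.

*Truncation.* Call a draw $\xi$ *small* if $|\xi|\le\kappa$. The moment bound gives

$$\alpha:=\Pr(\xi\text{ is small})\ge1-\frac rN\ge\frac12,\qquad\mathbb E\big[|\xi|^2\mathbf 1\{|\xi|>\kappa\}\big]\le\frac{\kappa^2r}N.$$

Let $\mu=\mathbb E[\xi\mid\xi\text{ is small}]$ and $u(\xi)=(\xi-\mu)\mathbf 1\{\xi\text{ is small}\}$. Since $\mathbb E\xi=0$, the Cauchy–Schwarz inequality gives $\alpha^2|\mu|^2\le(1-\alpha)\kappa^2r/N$. Thus $\xi-u(\xi)$ is centered, and

$$\mathbb E|\xi-u(\xi)|^2\le2\kappa^2r/N.\tag{8}$$

*Construction.* Take draws $\xi_1,\dots,\xi_{N-2},\xi_0,\xi_0',\chi,\chi'$. Put $T=\sum_{i=1}^{N-2}\xi_i$ and $U=\sum_{i=1}^{N-2}u(\xi_i)$. Define

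$$Y=\begin{cases}(T+\xi_0+\chi)/N&\text{if }n=N,\\(T+\xi_0)/(N-1)&\text{if }n=N-1.\end{cases}$$

Then $NY=T+\xi_0+e$, where $e=\chi$ in the first case and $e=Y$ in the second. Define $Y'$ and $e'$ in the same way from $T$, $\xi_0'$, $\chi'$ and $n'$. Let

$$D=(\xi_0'-\xi_0)\mathbf 1\{\xi_0\text{ and }\xi_0'\text{ are small}\},\qquad\Sigma=\tfrac12\mathbb E[DD^\top]=\alpha\operatorname{Cov}(u(\xi)).$$

The weight is $w=\max\{U^\top\Sigma^+D,\,0\}$, where $\Sigma^+$ is the pseudoinverse.

The vector $D$ has a symmetric distribution and is independent of $U$. Also, $U$ lies almost surely in the range of $\Sigma$. Therefore

$$\mathbb E[wD\mid\xi_1,\dots,\xi_{N-2}]=\tfrac12\mathbb E[DD^\top]\Sigma^+U=U.\tag{9}$$

Moreover, $\mathbb E(u(\xi_1)^\top\Sigma^+D)^2=2\operatorname{rank}(\Sigma)/\alpha\le4r$. If $w^\circ$ denotes $w$ with $U$ replaced by $U-u(\xi_1)$, it follows that

$$\mathbb Ew^2\le2Nr,\qquad\|w-w^\circ\|_2\le2\sqrt r.\tag{10}$$

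*Verification.* The weight vanishes unless $\xi_0$ and $\xi_0'$ are both small. Hence

$$Nw(Y'-Y)=wD+we'-we.\tag{11}$$

For the first term, apply Lemma 6 with $G=g(Y)$, $\omega=\chi$ and

$$\zeta=\mathbb E[wD\mid\xi_0,\dots,\xi_{N-2}]-\mathbb E[wD\mid\xi_1,\dots,\xi_{N-2}].$$

Let $\zeta^\circ$ be the same expression with $w^\circ$ in place of $w$. Since $|D|\le2\kappa$, (10) allows $\Lambda=4\kappa\sqrt r$. By (9),

$$\mathbb E\langle g(Y),wD\rangle=\mathbb E\langle g(Y),U\rangle+O(\kappa\sqrt r).$$

By (8), $\|U-NY\|_2\le\sqrt2\,\kappa\sqrt r+2$. The right side is therefore $N\,\mathbb E\langle g(Y),Y\rangle+O(\kappa\sqrt r)$.

The other two terms of (11), paired with $g(Y)$, have expectation $O(\sqrt r)$ in every case:

- If $e=Y$ or $e'=Y'$, the corresponding term is bounded by $\|w\|_2/\sqrt{N-1}=O(\sqrt r)$.
- If $e'=\chi'$, the term has expectation zero, because $\chi'$ is centered and independent of $(w,Y)$.
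- If $e=\chi$, apply Lemma 6 with $\chi$ in the role of $\xi_0$, and with $\omega=(\xi_0,\xi_0')$, $\zeta=w\chi$, $\zeta^\circ=w^\circ\chi$ and $\Lambda=2\sqrt r$.

Dividing by $N$ proves the first line of (7). The second line follows from the same argument with $(Y',\xi_0',\chi')$ and $(Y,\xi_0,\chi)$ exchanging roles, the definitions of $w$ and $D$ being unchanged. □

A map $g$ is *monotone* if $\langle g(y')-g(y),y'-y\rangle\ge0$ for all $y,y'$. Every selection of subgradients of a convex function is monotone. The next lemma shows that, within one block, removing a sample has little effect on the expected optimism.

**Lemma 7.** *Let $Y_n$ be the mean of $n$ draws, and let $g$ be measurable and monotone with $|g|\le1$. Then*

$$\mathbb E\langle g(Y_N),Y_N\rangle=\mathbb E\langle g(Y_{N-1}),Y_{N-1}\rangle+O(\psi).$$

*Proof.* In Lemma 5 we have $w\langle g(Y')-g(Y),Y'-Y\rangle\ge0$. So (7) gives $\mathbb E\langle g(Y),Y\rangle\le\mathbb E\langle g(Y'),Y'\rangle+C\psi$. Apply this with $(n,n')=(N,N-1)$ and with $(n,n')=(N-1,N)$. □

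### 4.3. Analysis of the Algorithm

For a positive integer $l$, put $h_l=N^{-3/2}l^{-1/2}$. Ito et al. (2018) identify the expected optimism with the slope of the expected optimal value in the scale of the error. We need a version for the realized optimism, which lies between a left and a right difference quotient. The next lemma shows that these quotients are close.

Bounding a derivative by difference quotients of a convex function is a standard device in spin glass theory (Panchenko, 2013). We combine it with a change of measure of size $l^{-1/2}$ in each of $l$ independent variables, as used by Chatterjee (2019).

**Lemma 8** (Stability of the Optimism). *Let $H:(\mathbb R^r)^l\to\mathbb R$ be convex, with $|H(u)-H(v)|\le\|u-v\|$. Let $n\in\{N-1,N\}$. Suppose that $\delta$ has $l$ independent blocks, each the mean of $n$ i.i.d. centered vectors of $L^p$ norm at most one. Define*

$$S^+=\frac{H((1+h_l)\delta)-H(\delta)}{l\,h_l},\qquad S^-=\frac{H(\delta)-H((1-h_l)\delta)}{l\,h_l}.$$

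*Then $S^-\le S^+$ and $\mathbb E[S^+-S^-]\le C\psi$.*

*Proof.* Write $h=h_l$. Choose measurable subgradients $g^\pm(u)\in\partial H((1\pm h)u)$. All their blocks have norm at most one. By convexity,

$$0\le l(S^+-S^-)\le\langle g^+(\delta)-g^-(\delta),\delta\rangle.\tag{12}$$

Let $t=1/(2N\sqrt l)$. For block $j$, take $(Y,Y',w)$ from Lemma 5 with $n'=n$. Then $t^2\mathbb Ew^2\le\bar r/(2Nl)\le1/2$. We can therefore define a random pair $(V_j,V_j')$ by

$$\mathbb E\varphi(V_j,V_j')=(1-t\,\mathbb Ew)\,\mathbb E\varphi(Y,Y)+t\,\mathbb E[w\,\varphi(Y,Y')]$$

for all bounded measurable $\varphi$. Take these pairs independent of each other and of $\delta$.

The law of $V_j$ has density $1+t(\mathbb E[w\mid Y]-\mathbb Ew)$ with respect to the law of $\delta_j$. Its $\chi^2$-divergence is at most $\bar r/(2Nl)$. In particular, $\mathbb E|V_j|\le2/\sqrt N$ by the Cauchy–Schwarz inequality. The vector $V_{-j}$ of the other blocks has $\chi^2$-divergence at most $e^{\bar r/(2N)}-1\le\bar r/N$ from $\delta_{-j}$. Their laws are thus within $L^1$ distance $\sqrt{\bar r/N}$. The same statements hold for $V'$.

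Apply (7) conditionally on $V_{-j}$, and then replace $V_{-j}$ by $\delta_{-j}$. Since $\sqrt{\bar r/N}\;\mathbb E|\delta_j|=O(\psi)$, we obtain

$$\begin{aligned}\mathbb E\langle g_j^+(V),V_j'-V_j\rangle&=t\,\mathbb E\langle g_j^+(\delta_j,V_{-j}),\delta_j\rangle+O(t\psi)\\&=t\,\mathbb E\langle g_j^+(\delta),\delta_j\rangle+O(t\psi).\end{aligned}$$

In the same way, the second line of (7) gives

$$\mathbb E\langle g_j^-(V'),V_j'-V_j\rangle=t\,\mathbb E\langle g_j^-(\delta),\delta_j\rangle+O(t\psi).$$

Monotonicity of $\partial H$ at the points $(1+h)V$ and $(1-h)V'$ gives

$$\langle g^+(V)-g^-(V'),V'-V\rangle\le h\langle g^+(V)-g^-(V'),V+V'\rangle\le2h\|V+V'\|.$$

Take expectations, use the two preceding identities for each $j$, and divide by $t$. This yields

$$\mathbb E\langle g^+(\delta)-g^-(\delta),\delta\rangle\le Cl\psi+\frac{8hl}{t\sqrt N}=Cl\psi+\frac{16\,l}N.$$

The lemma follows from (12). □

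*Proof of Theorem 4.* Put

$$H(u)=\max_{z\in Z}f(z,\theta^*+u),\qquad A(u)=a(z(\theta^*+u))\in\partial H(u).$$

The function $H$ satisfies the hypotheses of Lemma 8. Let $\delta^-$ be the error of the mean of the first $N-1$ samples. For $I\subseteq\{1,\dots,m\}$, let $\delta^I$ agree with $\delta^-$ on the blocks in $I$ and with $\delta$ elsewhere. Let $\delta_I^-$ agree with $\delta^-$ on $I$ and vanish elsewhere. Thus $\tilde\theta=\theta^*+\delta^J$. The choice of $k$ and the condition on $m$ give

$$kh_k=N,\qquad mh_m\ge N^5.\tag{13}$$

**Step 1: nearly optimal solutions have nearly the same optimism.** Let $S^\pm$ be the quotients of Lemma 8 for $H$, $\delta$ and $l=m$, and write $S=S^+$. Let $z$ be any random element of $Z$, and put $\operatorname{gap}(z)=H(\delta)-f(z,\hat\theta)$. We have

$$H((1\pm h_m)\delta)\ge H(\delta)-\operatorname{gap}(z)\pm h_m\langle a(z),\delta\rangle.$$

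So $\langle a(z),\delta\rangle/m$ lies within $\operatorname{gap}(z)/(mh_m)$ of the interval $[S^-,S^+]$. Lemma 8 and (13) give

$$\mathbb E\Big|\frac{\langle a(z),\delta\rangle}m-S\Big|\le C\psi+N^{-5}\,\mathbb E\operatorname{gap}(z).\tag{14}$$

If $|I|\le k$, the solution $z(\theta^*+\delta^I)$ has gap at most $2\|\delta^I-\delta\|$. Since $\mathbb E|\delta_j^--\delta_j|\le2/N$, its expected gap is at most $4N^4$. Hence, for each such $I$,

$$\mathbb E\Big|\frac{\langle A(\delta^I),\delta\rangle}m-S\Big|\le C\psi.\tag{15}$$

**Step 2: the optimism on $J$.** Define

$$R=\frac1k\sum_{j\in J}\langle A_j(\delta^J),\delta_j^-\rangle,\qquad S_I=\frac{H(\delta^I+h_k\delta_I^-)-H(\delta^I)}{kh_k}.$$

Condition on $J$ and on the blocks outside $J$. Apply Lemma 8, with $l=k$ and $n=N-1$, to $H$ as a function of the blocks in $J$. The right quotient is $S_J$, and $R$ lies between the two quotients. Thus

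$$\mathbb E|R-S_J|\le C\psi.\tag{16}$$

**Step 3: the blocks in $J$ are representative.** Let $G_I$ be $N(S_I-S)$ clipped to $[-1,1]$. Then

$$|S_J-S|\le G_J(S_J-S)+1/N.\tag{17}$$

Let $i$ be a uniformly random element of $J$, and from now on let $I=J\setminus\{i\}$. Given $I$, the index $i$ is uniform on the complement of $I$.

If $\delta_i$ and $\delta_i^-$ are both replaced by zero, then $G_I$ and $G_J$ take a common value $G^\circ$. This value does not depend on the data of block $i$. The Lipschitz property of $H$ and (13) give

$$\max\{|G_I-G^\circ|,\ |G_J-G^\circ|\}\le6(|\delta_i|+|\delta_i^-|).\tag{18}$$

The right side has $L^2$ norm $O(N^{-1/2})$. So do $\delta_i$ and $\delta_i^-$, and so does $S$, because $|S|\le\|\delta\|/m$.

Write $\approx$ for equality up to $O(\psi)$. Each use of (18) below is combined with the Cauchy–Schwarz inequality and costs $O(1/N)$. We have

$$\begin{aligned}\mathbb E[G_JS_J]&\approx\mathbb E\big[G_J\langle A_i(\delta^J),\delta_i^-\rangle\big]&&\text{by (16)}\\&\approx\mathbb E\big[G^\circ\langle A_i(\delta^J),\delta_i^-\rangle\big]&&\text{by (18)}\\&\approx\mathbb E\big[G^\circ\langle A_i(\delta^I),\delta_i\rangle\big]&&\text{by Lemma 7}\\&\approx\mathbb E\big[G_I\langle A_i(\delta^I),\delta_i\rangle\big]&&\text{by (18)}\\&\approx\mathbb E\big[G_I\langle A(\delta^I),\delta\rangle/m\big]&&\text{by averaging over }i\\&\approx\mathbb E[G_IS]&&\text{by (15)}\\&\approx\mathbb E[G_JS]&&\text{by (18).}\end{aligned}$$

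In the third line we condition on $I$, $i$ and all blocks other than $i$. Then $G^\circ$ is fixed, and $A_i$ is a monotone function of block $i$ with norm at most one. In the fifth line we use that, given $I$, the law of $i$ is within total variation distance $k/m\le1/N$ of the uniform law on $\{1,\dots,m\}$.

By (17), it follows that

$$\mathbb E|S_J-S|\le C\psi.\tag{19}$$

**Step 4: conclusion.** The definition of $\rho_{\rm SH}$ gives

$$\frac{\rho_{\rm SH}-f(\hat z,\theta^*)}m=\Big(\frac{\langle a(\hat z),\delta\rangle}m-R\Big)+\frac1k\sum_{j\in J}\langle A_j(\delta^J),\,x_{Nj}-\theta_j^*\rangle.$$

Since $\operatorname{gap}(\hat z)\le1$, the first term has $L^1$ norm $O(\psi)$ by (14), (16) and (19). Given $J$ and $\delta^J$, the summands of the second term are independent and centered, with variance at most one. The second term therefore has $L^2$ norm at most $k^{-1/2}\le\psi$. □

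## 5. Comparison with Existing Algorithms

We now check that the two algorithms of Ito et al. (2018) do not attain the floor. In this section, $r=1$, $\theta^*=0$, $N$ is fixed and $m\to\infty$.

**Cross-validation and a fixed perturbation step.** Fix $2<p<\infty$. Let the observations be $\mathcal N(0,\sigma^2)$, where $\sigma$ makes the $L^p$ norm one, and put $\mu=\sigma\sqrt{2/(\pi N)}$. Take $Z=\{-1,1\}^m\cup\{0\}$ and $a(z)=z$. Let $b(0)=m\mu+m^{2/3}$, and let $b(z)=0$ for all other $z$.

The best sign vector has estimated value $\sum_j|\hat\theta_j|=m\mu+O_P(\sqrt m)$. With probability tending to one, therefore, $\hat z=0$, and its true value is $m\mu+o(m)$. If the error is enlarged by any fixed factor $1+h>1$, a sign vector wins instead, with estimated value $(1+h)m\mu+o_P(m)$.

Every fold of cross-validation thus selects a sign vector, and the output is $o_P(m)$. Parameter perturbation with a fixed step $h$, even with exact samples of the enlarged error, outputs

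$$\frac{1+h}h\,m\mu-\frac1h(1+h)m\mu+o_P(m)=o_P(m).$$

Both errors are asymptotic to $m\mu$, which has order $m/\sqrt N$. Theorem 4 gives $O(mN^{-1+1/p})$ on the same instance.

**A vanishing perturbation step.** Subsampling cannot produce steps smaller than order $1/N$. Adding Gaussian noise can, but it is then unsafe for discrete data. Let $N$ be even, let the observations be uniform on $\{-1,1\}$, and take $Z=\{-1,1\}^m$, $a(z)=z$ and $b=0$.

Using the true variance, the method adds $\mathcal N(0,(2h+h^2)/N)$ noise to each $\hat\theta_j$. By convexity, this does not decrease the conditional expectation of the absolute value of any coordinate. On the event $\hat\theta_j=0$, which has probability at least $c/\sqrt N$, it increases that expectation by at least $c\sqrt{h/N}$. The expected correction per block is therefore at least $c/(N\sqrt h)$, which diverges as $h\to0$.

## 6. Conclusion

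Under Assumption 1, with $r\ge2$ and $m\ge N^{13}$, the best worst-case error in estimating the true value of an optimized strategy has order $m\psi(N,r,p)$. This is also the optimal worst-case order for the length of a 95% confidence interval. In this range, a correction can beat the worst case of the simple evaluation by an unbounded factor exactly when $\min\{1,r/N\}^{1/2-1/p}\to0$. The floor is the price of letting the optimizer use every observation: one further independent sample per block, hidden from the optimizer, would give an estimate with mean error at most $\sqrt m$.

Three questions remain open. For $r=1$ and exact unique maximizers, we have proved only the upper bound. The exponent 13 is not optimized, and we do not know how few blocks suffice to reach the floor. Finally, our hard instance has a very large feasible set, and it would be useful to know which structured problems have a smaller floor.
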